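# On the Uncomputability of Continuous-time Dynamic Network Flows with Linear Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum cost flows in continuous time are usually computed by discretization. For piecewise constant transit times, Hashemi, Nasrabadi and Skutella obtain in this way lower and upper bounds that converge to the optimum value.

We show that for linear transit times only the lower bounds survive. In the model where the amount of flow is conserved along each arc, the optimum values of feasible instances with rational, piecewise constant/linear data are exactly the left-computably enumerable reals. Every positive number of this kind occurs already in a single-commodity transportation problem without storage, in which each arc has transit time $0$, $1$, $t$ or $2t$ at time $t$. For such problems the optimum value can be uncomputable, and no algorithm approximates it within any constant factor. Without storage, feasibility is undecidable for the transit times $0,t,2t$, and decidable if only one of $t$ and $2t$ occurs besides rational constants.

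**Keywords:** Dynamic network flows, time-varying transit times, continuous linear programming, discretization, computability.

## 1 Introduction

The time needed to travel along a road depends on when the journey begins. The dynamic flows of Ford and Fulkerson [6] have therefore been extended to networks whose transit times vary over time, together with their costs, capacities and supplies. Hashemi, Nasrabadi and Skutella [8] formulate such a problem with piecewise polynomial transit times. Their algorithms, however, require piecewise constant transit times. This paper shows that the restriction cannot be relaxed to linear transit times, by discretization or by any other method.

### 1.1 Problem Description and Formulation

Let $G=(N,A)$ be a directed graph and $T$ a time horizon. An arc $e$ has a cost $c_e$, a capacity $a_e$ and a transit time $\lambda_e\ge 0$. A node $i$ has a supply rate $r_i$ (negative for a demand), a storage cost $d_i$ and a storage capacity $b_i$. All of these are functions on $[0,T]$, and the initial storage $y(0)$ is given. Flow entering $e$ at time $t$ arrives at time $\tau_e(t)=t+\lambda_e(t)$. The *Continuous-time Dynamic Network Flow Problem* asks for measurable flow rates $x_e$ solving

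$$
\begin{aligned}
\text{CDNFP}:\quad \min\ &\int_0^T c(t)^Tx(t)\,dt+\int_0^T d(t)^Ty(t)\,dt\\
\text{s.t. }\ & y_i(t)=y_i(0)+\int_0^t r_i-\sum_{e\text{ out of }i}\int_0^t x_e+\sum_{e\text{ into }i}\int_{\{\tau_e\le t\}}x_e, \qquad (1)\\
&0\le x(t)\le a(t),\quad 0\le y(t)\le b(t),\qquad i\in N,\ t\in[0,T].
\end{aligned}
$$

We write $V$ for the optimum value, with $V=\infty$ for an infeasible instance. Flows that agree almost everywhere are identified.

The last integral in (1) is the amount that has left $e$ by time $t$. In [8] this amount is written as an integral of entry rates over arrival times. The two expressions agree for piecewise constant transit times. For $\lambda_e(t)=t$, the expression in [8], read literally, would double the amount in transit. We use (1) and return to the literal reading in Section 4.1.

The following assumption holds throughout. It is Assumption 1 of [8] for rational data, except that $\lambda$ may be piecewise linear.

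**Assumption 1.** *The functions $a,d,r$ are piecewise constant, the functions $c,b,\lambda$ are piecewise linear, and $b$ is continuous. There are finitely many pieces. All breakpoints and coefficients, as well as $T$ and $y(0)$, are rational.*

An instance is *without storage* if $b=0$ and $y(0)=0$. It is a *transportation instance* if, in addition, no node has both entering and leaving arcs. Each flow particle then uses a single arc.

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. It is *left-computably enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. Some left-c.e. numbers are not computable (Specker [19]).

### 1.2 Results from the Literature

For constant rational transit times, Anderson [2] characterizes the extreme flows. Pullan [17] proves that piecewise analytic data admit piecewise analytic optimum flows, and Koch and Nasrabadi [13] give optimality conditions and strong duality. Building on Pullan [16], Hashemi, Nasrabadi and Skutella [8] treat piecewise constant transit times. They construct two discretizations whose values enclose $V$ and converge to it. With rational data, feasibility is then decidable and $V$ is computable.

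On the negative side, Klinz and Woeginger [12] prove NP-hardness for constant data, and Kamiyama [11] studies hardness in a fixed graph. Bläsius, Feilhauer and Westenfelder [3] show that piecewise constant capacities or transit times can force maximum flows of exponential complexity. Orda and Rom [14] show that a minimum weight path in a time-dependent network may need infinitely many arcs. To our knowledge, no published result excludes a convergent algorithm for CDNFP.

Our proofs borrow several ideas. Goldschlager, Shaw and Staples [7] use geometrically decreasing capacities to simulate circuits by static flows. Palindromes in codings of irrational rotations are studied by Droubay and Pirillo [5], and cellular automata on such codings by Pivato [15]. Computing in growing zones between disappearing walls is a known technique for cellular automata; see Hellouin de Menibus and Sablik [9]. Rational piecewise linear circle maps conjugate to irrational rotations appear in Boshernitzan [4]. The form of our main theorem follows the description of entropies by Hochman and Meyerovitch [10].

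### 1.3 Contribution and Organization of the Paper

In Section 2 we show that convergent lower bounds can still be computed under Assumption 1. Thus every finite optimum value is left-c.e.

In Section 3 we construct a network without storage in which conservation of flow forces the simulation of a Turing machine. It uses only arcs that keep, double or triple the current time, and it relies on the irrationality of $\log_3 2$.

In Section 4 we deduce that feasibility is undecidable (Theorem 4.1). This alone would not rule out approximation, because late steps of the simulation involve very little flow. We therefore add a circulation on which these small flows have an undiminished effect. This yields the main result, that the optimum values are exactly the left-c.e. reals (Theorem 4.3). Finally, we prove that feasibility without storage is decidable when all nonconstant transit times equal the same integer multiple of $t$ (Theorem 4.4).

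The negative results use zero storage capacities. We make no such claim for networks in which every node can store flow.

## 2 Computing Lower Bounds

The discretizations in [8] need a finite partition of $[0,T]$ that is closed under the maps $\tau_e$ and their inverses. For linear transit times such a partition need not exist. A lower bound can instead be obtained by imposing the storage constraints at finitely many times.

**Theorem 2.1.** *Given an instance, one can compute a nondecreasing sequence $L_n\in\mathbb Q\cup\{\infty\}$ with limit $V$. The instance is infeasible if and only if some $L_n$ is infinite.*

*Proof.* Substitute (1) into the objective. By Fubini's theorem it becomes $C_0+\int_0^T\tilde c^{\,T}x$, where $C_0$ is rational and, for $e=(i,j)$,

$$\tilde c_e(t)=c_e(t)-\int_t^Td_i+\int_{\min\{\tau_e(t),T\}}^Td_j .$$

This function is piecewise linear with rational data.

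Let $P_n=\{lT/2^n:0\le l\le 2^n\}$. Let $X_n$ be the set of all $x$ with $0\le x\le a$ that satisfy $0\le y(t)\le b(t)$ for $t\in P_n$. Compute nested rational partitions $Q_n\supseteq P_n$ that contain the breakpoints of $a$ and $\tilde c$ and the boundary points of all sets $\{\tau_e\le t\}$ with $t\in P_n$. On each open interval of $Q_n$, replace each component of $\tilde c$ by its infimum, and call the result $\tilde c^{\,n}$. Put

$$L_n=\min\Big\{C_0+\int_0^T(\tilde c^{\,n})^Tx:\ x\in X_n\Big\}.$$

This is a finite rational linear program in the integrals of $x$ over the intervals of $Q_n$. Clearly $L_n\le L_{n+1}\le V$.

Suppose that all $L_n$ are finite. A subsequence of minimizers converges weakly in $L_2$ to some $x$. The sets $X_n$ are nested and weakly closed, so $x$ lies in all of them. Its storage $y$ is right-continuous, $b$ is continuous, and $\bigcup_nP_n$ is dense and contains $T$. Hence $x$ is feasible. Since $\tilde c^{\,n}\to\tilde c$ in $L_\infty$, the cost of $x$ is $\lim L_n$. □

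## 3 Simulation of Turing Machines by Flows

### 3.1 Link Systems and Transportation Instances

It is convenient to let flow move backward in time during the construction. A *step function* will mean a piecewise constant function with finitely many rational breakpoints and values that vanishes for negative and for large arguments. We write $[\,\cdot\,]$ for the indicator of a statement.

**Definition 3.1.** *A* link system *consists of finitely many nodes $i$ with step functions $r_i$, and finitely many directed* links *$e$. Loops and parallel links are allowed. A link has a step function $a_e\ge0$ as its capacity, and a map*

$$\varphi_e(t)=\mu t\quad\text{or}\quad\varphi_e(t)=\mu(t+1)-1,\qquad \mu\in\{2^p3^q:p,q\in\mathbb Z\},$$

*with $\varphi_e(t)\ge0$ whenever $a_e(t)>0$. Maps of the first kind are called* scalings. *A* flow *is a family of measurable functions $0\le z_e\le a_e$ such that, almost everywhere,*

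$$\sum_{e\text{ out of }i}z_e(t)-\sum_{e\text{ into }i}\hat z_e(t)=r_i(t),\qquad\text{where }\ \hat z_e(t)=\frac{z_e(\varphi_e^{-1}(t))}{\varphi_e'}. \qquad (2)$$

Unless a map is specified, it is the identity. The next lemma adapts the usual reduction of capacitated flows to transportation problems [1].

**Lemma 1.** *From a link system one can compute a transportation instance with transit times in $\{0,1,t,2t\}$ whose feasible flows are in affine bijection with the flows of the system. If all maps are scalings, the transit time $1$ is not used. Given a link $e_0$ with the identity map, one can assign cost $1$ to one arc and $0$ to all others so that the cost of a flow is $\int(a_{e_0}-z_{e_0})$.*

*Proof.* Subdivide the links until there are no loops and every map is one of $t,\ t\pm1,\ 2t,\ 3t,\ t/2,\ t/3$. New nodes have supply zero. In a subdivided link, the successor of a piece $e$ gets the capacity $\hat a_e$, defined as in (2). A map $\mu(t+1)-1$ is factored in the order in which it is evaluated, so all times stay nonnegative.

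Now replace each link $e=(i,j)$ by a new sink $k_e$ and two arcs $(i,k_e)$ and $(j,k_e)$, and add $\hat a_e$ to the supply of $j$.

- If $\varphi_e\in\{t,t+1,2t,3t\}$, the two arcs have arrival maps $\varphi_e$ and the identity, respectively, and $k_e$ has demand $\hat a_e$.
- Otherwise they have the identity and $\varphi_e^{-1}$, respectively, and $k_e$ has demand $a_e$.

All transit times lie in $\{0,1,t,2t\}$. Give each arc a constant capacity exceeding all supply rates. If all supplies and demands vanish after a rational time $T'$, take $T=3T'+1$, so that all flow arrives before $T$.

Call the flow on $(i,k_e)$ $z_e$. In both cases, conservation at $k_e$ says that $(j,k_e)$ carries $\hat a_e-\hat z_e$. Nonnegativity on the two arcs then means $0\le z_e\le a_e$, and conservation at the old nodes is (2). Finally, put cost $1$ on the second arc of $e_0$. □

### 3.2 A Cellular Automaton on the Circle

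Let $M$ be a deterministic Turing machine with tape squares $0,1,2,\dots$. It starts on square $0$ of a blank tape, moves left or right in every step, never leaves the tape and never stops. One state, different from the initial state, is the *signal state*. We say that $M$ *signals on $j$* if its head is at some time on square $j$ in this state.

Put $\alpha=\log_32$. We identify the circle $\mathbb R/\mathbb Z$ with $[0,1)$ and write $\{\cdot\}$ for the fractional part. Let

$$w(\theta)=[\,1-\alpha\le\theta<1\,].$$

Our automaton has rows $n=0,1,2,\dots$, each with one cell for every point $\theta$ of the circle. The left and right neighbors of $\theta$ are $\theta-\alpha$ and $\theta+\alpha$.

Row $0$ will be supplied by piecewise constant data, so we cannot mark a single starting cell. We therefore start many copies of $M$ and thin them out.

**Definition 3.2.** *The cell $\theta$ is a* wall *in row $n$ if $w(\theta)=0$ and $w(\theta-i\alpha)=w(\theta+i\alpha)$ for $1\le i\le n$.*

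The state $s_n(\theta)$ has two parts. The first consists of the bits $w(\theta)$, $w(\theta-\alpha)$, $w(\theta-n\alpha)$, $w(\theta+n\alpha)$ and a bit marking walls. These five bits in row $n+1$ are determined by those of the cell and its two neighbors in row $n$.

The second part consists of a tape symbol, an *end flag*, and possibly a head with a state of $M$. In row $0$ every cell has a blank, the end flag, and a head in the initial state. A cell $C$ with left neighbor $C^-$ and right neighbor $C^+$ is updated by the first applicable rule below. All conditions refer to the old row.

(a) If $C$ is not a wall, and $C^-$ has the end flag and a head about to move right, then $C$ gets a blank, the end flag, and that head in its new state.

(b) If $C$ has a head about to move right and $C^+$ is a wall, nothing changes.

(c) If $C$ has a head, the head writes its symbol and leaves. If it leaves to the right, the end flag of $C$ is cleared.

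(d) Otherwise $C$ keeps its symbol and flag. It receives a head moving right from $C^-$, provided that $C$ is not a wall. Failing that, it receives a head moving left from $C^+$, provided that $C$ has no end flag. A received head takes its new state.

Let $\Sigma$ be the set of cell states and $m=|\Sigma|$. For a fixed tape alphabet, $m$ is linear in the number of states of $M$.

**Lemma 2.**

*(i) In every row the set of walls contains an open interval.*

*(ii) For each wall $\theta$ of a row there is a least $j\ge0$ such that $\theta+j\alpha$ holds a head. We call it the* head of the wall*, at* distance *$j$. None of $\theta+\alpha,\dots,\theta+j\alpha$ is a wall. If this head is in the signal state, then $M$ signals on $j$.*

*(iii) If $M$ signals on $j$, then some row $n\ge\max\{1,j\}$ contains an open interval of walls whose heads are at distance $j$ and in the signal state.*

*Proof.* The *zone* of a wall consists of the cells from the wall rightward up to and including the first end flag. We claim that each zone is finite, contains no further wall and exactly one head, and represents a configuration reached by $M$, with blanks understood beyond its end.

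This holds in row $0$, and every wall of row $n+1$ is a wall of row $n$. Consider its zone in row $n$. Rule (a) applies to no cell of the zone, and rule (b) can apply only to the last one. By rule (d), no head enters from outside. If the head leaves the last cell to the right, the next cell is not a wall, and rule (a) appends it to the zone as a blank square. Thus the zone performs one step of $M$, unless it needs a new square and the next cell is a wall, in which case it waits. This proves the claim and (ii).

Let $\theta^*=(1-\alpha)/2$. Since $\alpha$ is irrational, $\theta^*\notin\mathbb Z+\mathbb Z\alpha$. By induction on $n$, the function $s_n$ has finitely many jumps, all in $\mathbb Z+\mathbb Z\alpha$. It is therefore constant near each point $\theta^*+i\alpha$. Reflection about $\theta^*$ preserves $w$ except at $0$ and $1-\alpha$. Hence $\theta^*$ is a wall in every row, and (i) follows.

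Suppose that $\theta^*+l\alpha$, with $l\ge1$, were also a wall in every row. The sequence $(w(\theta^*+i\alpha))_{i\in\mathbb Z}$ would be symmetric about both $0$ and $l$, and so would have period $2l$. This is impossible because $\theta^*+2l\alpha\mathbb Z$ is dense in the circle.

Consequently the zone of $\theta^*$ never waits forever. It runs through the whole computation of $M$, at most one step per row. A signal on $j$ takes at least $\max\{1,j\}$ steps, so (iii) follows from the local constancy of $s_n$ at $\theta^*,\dots,\theta^*+j\alpha$. □

### 3.3 Controlled Capacities

We now place the rows on the time axis. Choose an integer $k$ with

$$(3/2)^k\ge10\,m^4, \qquad (3)$$

and let $B=3^k$. Each $t\in(0,B)$ has a unique representation $t=B^{\theta-n}$ with an integer $n\ge0$ and $\theta\in[0,1)$. We identify $t$ with cell $\theta$ of row $n$ and put $s(t)=s_n(\theta)$. Since $B^\alpha=2^k$, the right and left neighbors of $t$ are

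$$t^+=\begin{cases}2^kt,&w(\theta)=0,\\(2/3)^kt,&w(\theta)=1,\end{cases}\qquad t^-=\begin{cases}2^{-k}t,&w(\theta-\alpha)=0,\\(3/2)^kt,&w(\theta-\alpha)=1.\end{cases} \qquad (4)$$

Extend $s$ by an arbitrary constant state to $[B,6^k)$. On $[1,6^k)$ it is then piecewise constant, with breakpoints among the rationals $(3/2)^k$, $2^k$ and $3^k$.

For $t<1$, the state $s(t)$ is determined by $s(Bt^-)$, $s(Bt)$ and $s(Bt^+)$. Moreover, $s(Bt)$ records which cases of (4) apply. We can therefore compute a table $F:\Sigma^5\to\Sigma$ such that

$$s(t)=F\big(s(\mu_1t),\dots,s(\mu_5t)\big),\qquad 0<t<1, \qquad (5)$$

where $(\mu_1,\dots,\mu_5)=\big((3/2)^k,2^k,3^k,(9/2)^k,6^k\big)$.

**Definition 3.3.** *A* controlled link *has a scaling as its map and a table $a_e:\Sigma\to\mathbb Q_{\ge0}$. Its capacity is $a_e(s(t))$ for $0<t<1$ and zero otherwise. A* controlled system *is a link system that may also contain controlled links.*

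A controlled capacity may have infinitely many breakpoints. Nevertheless, finite data can enforce it.

**Lemma 3.** *From a controlled system one can compute a link system whose flows are in affine bijection with those of the controlled system. Ordinary links and their flows are retained, and all new maps are scalings.*

*Proof.* For each controlled link let $K_e=\max_\sigma a_e(\sigma)$. Multiplying all supplies and capacities by a positive rational multiplies the flows by the same number. We may thus assume $\sum_eK_e\le1/2$ and undo this scaling at the end. Supplies and capacities below vanish outside the stated intervals.

Introduce the following nodes, for $\sigma\in\Sigma$, $\omega\in\Sigma^5$ and $1\le j\le5$:

- $q_\omega$, with supply $1$ on $(0,1)$;
- $p_{j,\sigma}$, with demand $m^{5-j}$ on $(0,1)$;
- $v_\sigma$, with supply $[s(t)=\sigma]$ on $[1,6^k)$.

Join $q_\omega$ to $p_{1,\omega_1},\dots,p_{5,\omega_5}$ and to $v_{F(\omega)}$ by links of capacity $1$ on $(0,1)$. Join $v_\sigma$ to $p_{j,\sigma}$ by a link with map $t/\mu_j$ and capacity $m^{5-j}/\mu_j$ on $(0,\mu_j)$. When saturated, this link delivers flow at rate $m^{5-j}$.

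Replace each controlled link $e=(i,i')$ by a path $i\to e'\to e''\to i'$ through two new nodes. Its three links have capacity $K_e$ on $(0,1)$, and the last one has the map $\varphi_e$. On $(0,1)$, give $e''$ the demand $K_e$, and add links $v_\sigma\to e'$ and $v_\sigma\to e''$ with capacities $K_e-a_e(\sigma)$ and $a_e(\sigma)$, respectively.

The total capacity leaving $v_\sigma$ is now independent of $\sigma$, and by (3) it is at most $1$. Write it as $1-\kappa(t)$ on $(0,6^k)$. Add a node $o$ with demand $\kappa$, and links $v_\sigma\to o$ with capacity $\kappa$. The capacities leaving each $v_\sigma$ then sum to exactly $1$ on $(0,6^k)$.

We claim that every flow has the following property for almost every $t\in(0,6^k)$:

$$\text{all links leaving }v_\sigma\text{ are saturated if }s(t)=\sigma,\text{ and empty otherwise.} \qquad (6)$$

On $[1,6^k)$ this is forced by the supplies. Suppose it holds on $[\mu_1^{-l},6^k)$, and consider almost any $t\in[\mu_1^{-l-1},1)$. Put $\omega^*=(s(\mu_1t),\dots,s(\mu_5t))$. By the hypothesis, the demand of $p_{j,\omega_j^*}$ is met entirely by $v_{\omega_j^*}$, so it takes nothing from the nodes $q_\omega$. For $\sigma\ne\omega_j^*$, the node $p_{j,\sigma}$ must take $m^{5-j}$ from the nodes $q_\omega$ with $\omega_j=\sigma$.

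By induction on $j$, each $q_\omega$ whose index first differs from $\omega^*$ in position $j$ sends its whole supply to $p_{j,\omega_j}$. Indeed, fix $\sigma\ne\omega_j^*$. Among the nodes with $\omega_j=\sigma$, those that differ from $\omega^*$ earlier are exhausted. Exactly $m^{5-j}$ nodes remain, and $p_{j,\sigma}$ needs all their supply.

Only $q_{\omega^*}$ is left. It must send its supply to $v_{F(\omega^*)}$, which is $v_{s(t)}$ by (5). This proves (6). The argument determines the flow on every link leaving a node $q_\omega$ or $v_\sigma$. Conversely, these values satisfy conservation at all nodes $q_\omega$, $p_{j,\sigma}$, $v_\sigma$ and $o$.

Finally, let $z_e$ be the flow on $i\to e'$. By (6), the other two links of this path carry $z_e+K_e-a_e(s(t))$ and $z_e$. Their capacity constraints amount to $0\le z_e(t)\le a_e(s(t))$. □

### 3.4 Reading the Signals

We next route flow from each wall to its head and back. The *probe* is the following controlled system on four nodes $g,g',u,u'$. It has a parameter $\chi\in\{0,1\}$.

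| Link | Arrival time | Condition on the cell $t$ | Capacity |
|---|---|---|---|
| $g\to g'$ | $t$ | not a wall | $2B$ |
| $g\to u$ and $u'\to g'$ | $t$ | wall | $2B$ |
| $u\to u$ | $t^+$ | no head | $2B$ |
| $u\to u'$ | $t$ | head | $\chi$ in the signal state, otherwise $2B$ |
| $u'\to u'$ | $t^-$ | not a wall | $2B$ |

The capacity is zero when the condition fails. Each loop stands for two controlled links, one for each case of (4), and the link for the wrong case has capacity zero.

For a wall $t\in(0,1)$, let $h(t)$ be the cell holding its head. We call the wall *active* if that head is in the signal state.

**Lemma 4.** *Give $g$ a measurable supply $f$ and $g'$ a measurable demand $\bar f$ on $(0,1)$, where $0\le\bar f\le2$. The probe has a flow if and only if $f=\bar f$ almost everywhere and*

$$f(t)\le\chi\,\frac{h(t)}{t}\qquad\text{for almost every active wall }t. \qquad (7)$$

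*The flow is then unique and depends linearly on $f$.*

*Proof.* Consider a flow. The map $t\mapsto t^+$ is a bijection of each row that preserves null sets in both directions. Hence, for almost every $t$, all constraints hold on the whole orbit $(t_i)_{i\in\mathbb Z}$ of $t$, where $t_{i+1}=t_i^+$. By Lemma 2(i) and the irrationality of $\alpha$, this orbit contains infinitely many walls in both directions.

Let $t_0$ and $t_l$ be consecutive walls, and let $t_j=h(t_0)$. Lemma 2(ii) gives $j<l$. The loop at $u$ is closed at $t_j$. By induction, $u$ receives nothing at $t_{j+1},\dots,t_{l-1}$, and nothing reaches $u$ at $t_l$ from the left. The same argument for the previous wall shows that nothing reaches $u$ at $t_0$ from the left. The loop at $u'$ is closed at $t_l$, so $u'$ receives nothing at $t_{l-1},\dots,t_{j+1}$.

The supply at $t_0$ thus has a single route, which it shares with no other flow. It passes through $u$ at $t_0,\dots,t_j$, returns through $u'$ at $t_j,\dots,t_0$, and reaches $g'$ at $t_0$. At a cell that is not a wall, the supply goes directly to $g'$. Hence $f=\bar f$.

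By (2), the rate on the route at $t_i$ is $f(t_0)t_0/t_i$. This is at most $2B$, since $t_0$ and $t_i$ lie in the same row. The only remaining constraint is the capacity $\chi$ at the head of an active wall, which is (7). Conversely, if $f=\bar f$ and (7) holds, these routes define a flow. □

## 4 Limits of Algorithms for CDNFP

### 4.1 Undecidability of Feasibility

**Theorem 4.1.** *Feasibility is undecidable for transportation instances with transit times in $\{0,t,2t\}$. More precisely, the infeasible instances form a complete computably enumerable set.*

*Proof.* The set is computably enumerable by Theorem 2.1. Given a machine $M_0$, let $M$ simulate it on a blank tape and enter the signal state if and only if $M_0$ halts. Take the probe with $\chi=0$ and $f=\bar f=1$. By Lemma 4, it has a flow exactly when the active walls form a null set. By Lemma 2(ii) and (iii), this happens exactly when $M$ never signals. All maps are scalings, so Lemmas 3 and 1 give the required instance. □

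Theorem 4.1 carries over to the literal reading of [8] mentioned in Section 1.1, provided that supply rates may be piecewise linear. In that reading, an arc with $\tau_e(t)=\mu t$ delivers the rate $x_e(t/\mu)$ instead of $x_e(t/\mu)/\mu$. Replacing $x_e(t)$ by $t\,x_e(t)$ and $r_i(t)$ by $t\,r_i(t)$ turns our conservation equations into those of the literal reading. The redundant capacities are enlarged accordingly. The remaining results are claimed only for (1).

### 4.2 The Set of Optimum Values

We now feed the output of the probe back to its input through an ergodic map. A bottleneck on any set of positive measure then limits the entire circulation. The machine sets the width of a bottleneck by choosing the square on which it signals.

**Theorem 4.2.** *Let $a_0$ be a step function supported on $(0,1)$, with $2/(1+t)\le a_0(t)\le2$ there. Let $\gamma_1\ge\gamma_2\ge\cdots$ be a computable sequence of rationals in $[1,2]$ with limit $\gamma$. From $a_0$ and a program for the sequence, one can compute a transportation instance with the following properties.*

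*(i) All transit times lie in $\{0,1,t,2t\}$. One arc has cost $1$ and all others have cost $0$.*

*(ii) The feasible region is a line segment $\{x^\zeta:0\le\zeta\le\gamma\}$, and $x^\zeta$ has cost $\int_0^1a_0-\zeta\ln2$.*

*Proof.* We first choose the machine. For $k\ge2$, $B=3^k$ and $j\ge1$, let

$$\rho_j=B^{\{j\alpha\}}=\big(2^j/3^{\lfloor j\alpha\rfloor}\big)^k,\qquad J=\{j\ge1:\ \gamma<\rho_j<2^k\}.$$

The rational number $\rho_j$ is computable from $j$ and $k$. Since $\gamma<\rho_j$ holds exactly when $\gamma_n<\rho_j$ for some $n$, the set $J$ is computably enumerable, uniformly in $k$. Every tail of $(\rho_j)$ is dense in $[1,B]$. Thus $J$ contains arbitrarily large $j$ with $\rho_j$ arbitrarily close to $\gamma$.

Let $M_k$ write $k$ on its tape and then run a program, independent of $k$, that enumerates $J$. Whenever it finds an element $j$, it visits square $j$ in the signal state. It signals nowhere else. The machine has a fixed alphabet and $O(k)$ states, so $m=O(k)$. We can therefore find $k$ such that (3) holds for $M=M_k$.

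Take the probe for this machine with $\chi=1$. Add a node $g''$ and a link $e_0$ from $g'$ to $g''$ with capacity $a_0$. Add two links from $g''$ to $g$, one for each branch of

$$\psi(t)=\begin{cases}\tfrac32(t+1)-1,&0\le t<\tfrac13,\\[2pt] \tfrac34(t+1)-1,&\tfrac13\le t<1.\end{cases}$$

Each has capacity $2$ on the domain of its branch. All five nodes have supply zero. In the coordinate $\log_2(1+t)$, the map $\psi$ is the rotation of $[0,1)$ by the irrational number $\log_2(3/2)$.

Consider a flow and put $f=z_{e_0}$. By Lemma 4, the rate arriving at $g$ also equals $f$, so $f(\psi(t))\psi'(t)=f(t)$ almost everywhere. Since $\psi'(t)=(1+\psi(t))/(1+t)$, the function $(1+t)f(t)$ is invariant under $\psi$. Irrational rotations are ergodic, and therefore

$$f(t)=\frac{\zeta}{1+t}\quad\text{almost everywhere, for a constant }\zeta\ge0 .$$

Let $t=B^{\theta-n}$ be an active wall with its head at distance $j$. Then $j\in J$ by Lemma 2(ii), so $\{j\alpha\}<\alpha$. Walls satisfy $\theta<1-\alpha$. Hence $\theta+\{j\alpha\}<1$, which gives $h(t)=\rho_jt$. Condition (7) becomes

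$$\zeta\le(1+t)\rho_j. \qquad (8)$$

For each $j\in J$, Lemma 2(iii) provides an interval of such walls with $t<B^{1-j}$. Thus $\zeta\le(1+B^{1-j})\rho_j$ for all $j\in J$, and it follows that $\zeta\le\gamma$.

Conversely, let $0\le\zeta\le\gamma$. Then (8) holds at every active wall, and $f\le a_0\le2$. By Lemma 4, $f$ extends to a unique flow, which is linear in $\zeta$.

Now apply Lemmas 3 and 1. The cost of the resulting flow $x^\zeta$ is $\int_0^1(a_0-f)=\int_0^1a_0-\zeta\ln2$. □

We can now prove the main result.

**Theorem 4.3.** *A real number is the optimum value of a feasible instance of CDNFP satisfying Assumption 1 if and only if it is left-c.e. Every positive left-c.e. number is the optimum value of a transportation instance with transit times in $\{0,1,t,2t\}$ in which one arc has cost $1$ and all others have cost $0$.*

*Proof.* Optimum values are left-c.e. by Theorem 2.1. Let $\xi>0$ be left-c.e., and choose a rational $\nu>0$ with $2-2\ln2<\nu\xi<2-\ln2$. Then

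$$\gamma=\frac{2-\nu\xi}{\ln2}$$

lies in $(1,2)$ and is the limit of a computable nonincreasing sequence of rationals in $[1,2]$. Theorem 4.2 with $a_0=2$ gives an instance of value $2-\gamma\ln2=\nu\xi$. Divide its supplies and capacities by $\nu$.

If $\xi\le0$, realize $\xi+l$ for a large integer $l$. Then add a separate arc of cost $-l$ that must carry one unit of flow. □

**Corollary 1.** *Consider the feasible transportation instances with transit times in $\{0,1,t,2t\}$ and costs in $\{0,1\}$.*

*(i) There is one such instance for which every computable sequence of rational upper bounds on $V$ has infimum strictly greater than $V$.*

*(ii) For no constant $K\ge1$ is there an algorithm that, given such an instance, returns a rational $R$ with $V\le R\le KV$.*

*Proof.* For (i), let $V$ be positive, left-c.e. and not computable. Upper bounds with infimum $V$, together with the lower bounds of Theorem 2.1, would compute $V$.

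For (ii), fix $a_0$ with $\int_0^1a_0<2\ln2+1/(2K)$. Given a machine, put $\gamma_n=1$ if it halts within $n$ steps and $\gamma_n=2$ otherwise, and apply Theorem 4.2. If the machine halts, then $R\ge V\ge\ln2>1/2$. If it does not, then $R\le KV<1/2$. The algorithm would decide the halting problem. □

The same instances limit the structural results in Section 4 of [8]. Their feasible region has just two extreme points, and purifying any interior flow without increasing its cost must produce $x^\gamma$. If $\gamma$ is not computable, no finite description of this flow allows its cost to be computed.

Furthermore, none of their feasible flows is piecewise analytic. By (6), the sum of the flows on the links $v_\sigma\to p_{1,\sigma}$, taken over all wall states $\sigma$, is a positive multiple of the indicator of the walls on $(0,1)$. Every row contains an interval of walls and an interval without walls, so this sum has infinitely many jumps. Thus Pullan's existence theorem [17], quoted as Theorem 4.5 in [8], does not extend to linear transit times.

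### 4.3 A Decidable Case

The construction uses both doubling and tripling of time. Our last result, applied with $\beta=2$ and $\beta=3$, shows that Theorem 4.1 fails if either is omitted, even when all rational constant transit times are allowed.

**Theorem 4.4.** *Let $\beta\ge2$ be an integer. Feasibility is decidable for instances without storage that satisfy Assumption 1 and in which every transit time is a constant or equals $(\beta-1)t$.*

*Proof.* Rescale time so that $T$, the constant transit times and the breakpoints of $a$ and $r$ are integers. For $\pi\in L_2[0,T]^N$, extended by zero beyond $T$, put

$$\Delta(\pi)=\sum_i\int_0^Tr_i\pi_i-\sum_{e=(i,j)}\int_0^Ta_e(t)\max\{0,\pi_i(t)-\pi_j(\tau_e(t))\}\,dt .$$

The net outflow rates of all $x$ with $0\le x\le a$ form a convex, weakly compact subset of $L_2[0,T]^N$. The second sum is its support function. By separation, the instance is feasible if and only if $\Delta(\pi)\le0$ for all $\pi$.

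Define $\pi^{(l)}=\operatorname{sign}(\pi)\,[\,|\pi|>l\,]$ componentwise. This operation is monotone, and $\pi=\int_0^\infty\pi^{(l)}dl$. Hence $\Delta(\pi)=\int_0^\infty\Delta(\pi^{(l)})\,dl$. It therefore suffices to compute the supremum $\Delta^*$ of $\Delta(\pi)$ over all $\pi$ with values in $\{-1,0,1\}$.

Encode such a $\pi$ as a map $\Pi$ from $[0,1)$ to the finite set $\mathcal S=\{-1,0,1\}^{N\times\{0,\dots,T-1\}}$, by $\Pi(t)_{i,l}=\pi_i(l+t)$. Let $\delta(t)=\lfloor\beta t\rfloor$ and $Dt=\beta t-\delta(t)$. Since $\beta(l+t)=\beta l+\delta(t)+Dt$, we can compute a rational table $\Phi$ with

$$\Delta(\pi)=\int_0^1\Phi\big(\delta(t),\Pi(t),\Pi(Dt)\big)\,dt .$$

We use the optimality equation for average reward Markov decision processes (see [18]). For $H:\mathcal S\to\mathbb R$, put $\Psi_H(\delta,S)=\max_{S'}\{\Phi(\delta,S',S)+H(S')\}$. We seek $H$ and a number $\Gamma$ with

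$$\Gamma+H(S)=\frac1\beta\sum_{\delta=0}^{\beta-1}\Psi_H(\delta,S),\qquad S\in\mathcal S. \qquad (9)$$

For every $H$, the right side varies by at most $2\|\Phi\|_\infty$ as $S$ varies. Subtracting its value at a fixed state thus defines a continuous map of the cube $\|H\|_\infty\le2\|\Phi\|_\infty$ into itself. By Brouwer's theorem, (9) has a solution. A rational solution can be found by trying every choice of maximizers and solving the resulting linear equations and inequalities.

If $t$ is uniformly distributed, then $\delta(t)$ and $Dt$ are independent and uniformly distributed. So (9) gives

$$\Gamma-\Delta(\pi)=\int_0^1\Big(\Psi_H\big(\delta(t),\Pi(Dt)\big)-\Phi\big(\delta(t),\Pi(t),\Pi(Dt)\big)-H(\Pi(t))\Big)dt .$$

The integrand is nonnegative and bounded independently of $\Pi$. In particular, $\Delta^*\le\Gamma$.

For $0<\epsilon<1$, define $\Pi=0$ on $[0,\epsilon)$. Elsewhere, let $\Pi(t)$ be the first maximizer in $\Psi_H(\delta(t),\Pi(Dt))$, in a fixed order on $\mathcal S$. Almost every orbit of $D$ enters $[0,\epsilon)$, so this recursion defines a measurable $\Pi$ almost everywhere. The integrand vanishes outside $[0,\epsilon)$. Letting $\epsilon\to0$ gives $\Delta^*=\Gamma$, so the instance is feasible if and only if $\Gamma\le0$. □
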